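\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\codim}{\operatorname{codim}}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\title{The sharpest SAT/UNSAT transition for exchangeable\\
linear clauses over a prime field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caracciolo and Sportiello solved the random satisfiability problem whose
clauses are independent uniform linear equations over $GF(q)$, with $q$ prime.
Its SAT/UNSAT transition takes place within a bounded number of clauses and has
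an explicit scaling function.

We show that this function cannot be sharpened. We consider any exchangeable
list of homogeneous linear clauses over $GF(q)$, for instance the rows of an
arbitrary matrix in random order, and observe it far from both of its ends.
Every limit of the UNSAT probability, on the scale of single clauses, is a
constant plus a non-negative combination of integer translates of their
function. Hence the probability that the transition falls on $r$ given
consecutive clauses is asymptotically at most $\prod_{k\ge r}(1-q^{-k})$, which
their model attains.

The proof classifies all the local limits of such lists. It also gives a
necessary and sufficient condition for their rank to follow the law of uniform
matrices. We apply it to independent, identically distributed
Santha--Vazirani rows, and to random line bundles on curves over $GF(q)$ whose
number of rational points diverges.
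\end{abstract}

\noindent
{\it keywords:} Random satisfiability, finite-size scaling, exchangeability,
erasure codes, random linear systems.

\section{Introduction}

\subsection{Motivations}

An instance of a random satisfiability problem can be built by imposing random
constraints, called \emph{clauses}, on $N$ variables until no solution is left.
In many ensembles the number $T$ of clauses at which this happens is
concentrated around a critical value. Finite-size scaling describes the
remaining fluctuations through two data. One is an exponent $\nu$, such that
the critical window contains about $N^{1-1/\nu}$ clauses. The other is a
\emph{scaling function}, the limit law of $T$ inside the window.

In the best known models the window is wide. For random $K$-SAT, Wilson
\cite{wilson} proved that it contains at least of order $\sqrt N$ clauses.
Caracciolo and Sportiello \cite{cs} started from the hyper-SAT model of
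\cite{rwz}, whose clauses are sparse linear equations, and replaced these by
uniformly random linear equations over $GF(q)$. In the homogeneous version of
their model an instance is UNSAT when only the zero solution survives, and they
obtain
\begin{equation}
\label{phi}
\lim_{N\to\infty}\Pb(T\le N+\Delta)=\phi(\Delta)
=\prod_{k>\Delta}(1-q^{-k}),\qquad \Delta\in\Z .
\end{equation}
(The product vanishes for $\Delta<0$.) The window has bounded width, so
$\nu=1$ and the exponent cannot be improved.

It is less clear whether the scaling function can be improved. The derivations
in \cite{cs} rely on the invariance of the ensemble under every change of basis
of the variables, and one might hope to gain something by giving up this
symmetry. Over a field which grows with $N$ this works: the rows of a
Vandermonde matrix, in any order, give $T=N$ exactly. Over a fixed field one
could try an algebraic construction, or accept a threshold far above $N$ in
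exchange for a steeper transition. Even without any gain in steepness, one
could expect to find other scaling functions with $\nu=1$.

\subsection{Presentation of the material}

We show that over a prime field none of this happens. We keep only one symmetry
of the model, the invariance under permutations of the clauses. We also assume
that the numbers of clauses before and after the window both diverge. Under
these hypotheses we obtain the following results.
\begin{itemize}
\item Every limit of the linear dependencies inside the window is a mixture of
trivial ones and of translates of those of \cite{cs} (Theorem \ref{thclass}).
\item If $T$, suitably centred, converges in law, the limit is the sum of a
variable with distribution function $\phi$ and an \emph{independent} integer
shift. Every law of the shift occurs (Theorem \ref{thscaling}). This gives an
optimal lower bound on the width of the transition (Corollary \ref{corbound}).
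\item The rank of $N+\Delta$ clauses has the same limit law as in \cite{cs},
for all $\Delta$, if and only if both $N-k$ and $N+k$ clauses have full rank
with probability close to one for large $k$ (Theorem \ref{thcrit}).
\end{itemize}
The last statement turns crude estimates into exact limit laws, and requires no
computation of moments.

The material is arranged in this way:
\begin{enumerate}
\item The rest of this section fixes the notation, and section \ref{secrel}
reviews related work.
\item In section \ref{secgerm} we construct the limit of the window, with its
gauge symmetry and its duality.
\item In section \ref{secfinite} we use the duality to reduce the problem to
finite-dimensional spaces.
\item In section \ref{secuniform}, the core of the paper, we show that Gauss
elimination leaves a uniformly distributed clause on these spaces.
\item In section \ref{secscaling} we return to finite systems, and in section
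\ref{secappl} we give two applications.
\item Section \ref{secconcl} discusses the hypotheses and what remains open.
\end{enumerate}

\subsection{Nomenclature}

Throughout, $q$ is a fixed prime and $\F=GF(q)$. An \emph{ensemble} is a random
list of clauses $J_1,\dots,J_L\in\F^N$ whose law is invariant under
permutations of the list. The length $L$ is deterministic, while $N$ may be
random. The clause $J_i$ stands for the equation $J_i\cdot x=0$. Independent
clauses with any common law form an ensemble. So do the rows of any fixed
matrix, in uniformly random order.

Let $V_M$ be the span of $J_1,\dots,J_M$, and put
\[
g(M)=N-\dim V_M,\qquad h(M)=M-\dim V_M,\qquad T=\min\{M: g(M)=0\},
\]
with $T=\infty$ if there is no such $M$. The first $M$ clauses have $q^{g(M)}$
solutions. They satisfy $q^{h(M)}$ linear relations, which are called
\emph{hyperloops} in \cite{rwz,cs}.

We always consider a sequence of ensembles, labelled by $n$, together with
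deterministic integers $M_n$, the \emph{centres} of the window, such that
\begin{equation}
\label{window}
M_n\to\infty,\qquad L_n-M_n\to\infty .
\end{equation}

The \emph{uniform model} has independent uniform clauses. The only fact that we
take from its solution \cite{cs}, known also from \cite{landsberg,kolchin}, is
that $g(N+\Delta)$ converges in law to the probability distribution
\begin{equation}
\label{pdelta}
p_\Delta(g)=q^{-g(g+\Delta)}\,
\frac{\prod_{k\ge1}(1-q^{-k})}
{\prod_{k=1}^{g}(1-q^{-k})\,\prod_{k=1}^{g+\Delta}(1-q^{-k})},
\qquad g\ge\max(0,-\Delta).
\end{equation}
For other values of $g$ we put $p_\Delta(g)=0$. Thus $p_\Delta(0)=\phi(\Delta)$,
and $p_{-k}(k)=p_k(0)\to1$ as $k\to\infty$. From probability theory we use de
Finetti's theorem and the forward and backward martingale convergence theorems
\cite{kallenberg}.

\section{Random satisfiability, erasure codes and random matrices}
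\label{secrel}

\subsection{Linear codes on the erasure channel}

Suppose that the clauses are the columns of a generator matrix of a linear
code, in random order. Then $T$ is the number of symbols that a receiver must
collect in order to recover the message. Our results apply to every sequence of
codes over $\F$, and describe all the possible decoding curves of bounded width
that satisfy (\ref{window}).

The closest optimality results concern the \emph{position} of this curve. For
independent, identically distributed clauses, Kova\v{c}evi\'c \cite{kovacevic}
proved that the uniform law on non-zero vectors stochastically maximizes the
rank, and Gross et al.\ \cite{gross} proved the related optimality of the
simplex code. These theorems hold at finite size. They do not determine the
shape of the curve, and they allow an arbitrarily steep transition located well
above $N$.

\subsection{Universality of the rank distribution}

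The law (\ref{pdelta}) holds for many matrices with independent non-uniform
entries. This goes back to Kovalenko and his collaborators (see
\cite{kolchin}), and was extended in \cite{cooper,kk}. Wood \cite{wood} and
Nguyen and Wood \cite{nw} treat the whole cokernel of an integer matrix.
Particular kinds of dependence between the entries are allowed in
\cite{meszaros,gorokhovsky,rajagopal}. For matrices with a prescribed pattern of
zeros, a criterion based on the determinant is studied in \cite{jkly}.

All these works start from a specific structure of the entries. Theorem
\ref{thcrit} assumes nothing about the entries. In exchange, it needs
exchangeable rows, it concerns only the rank, and it gives no rate of
convergence.

\subsection{Symmetry and fluctuation arguments}

Theorem \ref{thclass} is a statement of de Finetti type. Gnedin and Olshanski
\cite{go} classified the random subspaces which are invariant under the
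infinite general linear group over a finite field. Here we assume only
permutations and rescalings of the coordinates, and the larger symmetry comes
out as a consequence.

Our proof borrows two ideas. The first, due to Wilson \cite{wilson}, is that
clauses which have no effect must broaden a transition, because their number
fluctuates. The second is the argument of Imry and Ma \cite{im}, in the
martingale form of Aizenman and Wehr \cite{aw}: a bounded quantity cannot
respond appreciably to infinitely many independent sources of disorder. The new
ingredient is the choice of this quantity, made in section \ref{secupper}.

\section{The window at infinite size}
\label{secgerm}

\subsection{Description of the limit}

We number the clauses from the centre of the window, and write
$(s,t]=\{s+1,\dots,t\}$. The hyperloops among the clauses in $(s,t]$, after all
the earlier clauses have been eliminated, form the space
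\[
H_{s,t}=\Big\{y\in\F^{(s,t]}:\ \sum_{i\in(s,t]} y_i\,J_{M_n+i}\in V_{M_n+s}\Big\}.
\]
For $s'\le s<t\le t'$ these spaces satisfy
\begin{equation}
\label{consist}
H_{s,t}=\big\{\,y|_{(s,t]}\ :\ y\in H_{s',t'},\ \ y_i=0\text{ for all }i>t\,\big\}.
\end{equation}
We call \emph{germ} a family of subspaces $H_{s,t}\subseteq\F^{(s,t]}$, given
for all integers $s<t$, which satisfies (\ref{consist}). A sequence of ensembles
\emph{converges} to a random germ if each $H_{s,t}$ converges in law. By
(\ref{window}) each $H_{s,t}$ is defined for large $n$, and it has finitely many
possible values. So a diagonal argument and Kolmogorov's extension theorem
always provide a convergent subsequence.

Given a germ, put $\xi_t=\dim H_{t-1,t}\in\{0,1\}$. The value $1$ means that
clause $t$ is \emph{redundant}, that is, implied by the earlier ones.

The clauses themselves can be recovered as follows. Let $Q_s$ be the space of
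finitely supported vectors $(y_i)_{i>s}$, modulo $\bigcup_t H_{s,t}$. For $i>s$,
let $z_i^s\in Q_s$ be the class of the coordinate vector $e_i$. By
(\ref{consist}), the relations among $z^s_{s+1},\dots,z^s_t$ are exactly
$H_{s,t}$, and
\begin{equation}
\label{gauss}
Q_{s+1}=Q_s\big/\F z^s_{s+1},
\end{equation}
with $z_i^s$ mapped to $z_i^{s+1}$. Equation (\ref{gauss}) is one step of the
Gauss algorithm. It follows that $\dim H_{s,t}=\sum_{i\in(s,t]}\xi_i$. We put
\[
g_t=\dim Q_t=\sum_{i>t}(1-\xi_i),\qquad h_t=\sum_{i\le t}\xi_i ,
\]
and call the germ \emph{finite} if $g_0$ and $h_0$ are both finite. In this case
the integer
\[
X=g_t+t-h_t
\]
does not depend on $t$, and we call it the \emph{shift}. A finite germ has
$g_t=0$ for all large $t$, and $g_s=X-s$ for all sufficiently negative $s$.

\subsection{Gauge invariance and the clause-variable duality}

A permutation of finitely many indices acts on $H_{s,t}$ whenever $(s,t]$
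contains these indices. By (\ref{consist}) this defines an action on germs. The
same holds for the multiplication of a coordinate by a non-zero scalar. The
space $H_{s,t}$ is unaffected by transformations supported in $(-\infty,s]$, and
by those supported in $(t,\infty)$. A random germ is \emph{invariant} if its law
is preserved by all these transformations. They are the part of the gauge group
of \cite{cs} which acts on the clauses.

Multiplying the clauses of an ensemble by independent uniform non-zero scalars
changes none of the spaces $V_M$. We assume from now on that this has been done.
Then every limit of ensembles is an invariant germ.

The clause-variable duality of \cite{cs} has the following counterpart. Let
$H^*_{-t,-s}$ be the orthogonal complement of $H_{s,t}$, with the coordinates
relabelled by $i\mapsto1-i$. Taking orthogonal complements exchanges the two
operations in (\ref{consist}), namely dropping a coordinate and requiring it to
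vanish. So $H^*$ is a germ, and it is invariant if $H$ is. Moreover
\begin{equation}
\label{dual}
\xi^*_{1-t}=1-\xi_t,\qquad h_0^*=g_0 .
\end{equation}

\subsection{Two families of invariant germs}
\label{secfamilies}

A germ is \emph{degenerate} if every $H_{s,t}$ is spanned by coordinate vectors.
This property is preserved by the gauge transformations and by the duality. In
a degenerate germ, $H_{s,t}$ is spanned by the $e_i$ with $i\in(s,t]$ and
$\xi_i=1$, so a permutation simply permutes the $\xi_i$. Let $\mathbf B_a$ be
the law of the degenerate germ in which the $\xi_i$ are independent with mean
$a\in[0,1]$. By de Finetti's theorem, an invariant germ which is almost surely
degenerate is a mixture of the laws $\mathbf B_a$.

Next take the uniform model, with centre $N-j$ for a fixed $j\in\Z$. By
(\ref{pdelta}) it converges as $N\to\infty$ to a law $\mathbf U_j$. Under
$\mathbf U_j$, the space $H_{s,t}$ is distributed as the space of relations
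among $t-s$ independent uniform vectors of $\F^g$, where $g$ has law $p_{s-j}$.
Letting $t\to\infty$, we see that $g_s$ has law $p_{s-j}$. As $s\to-\infty$, the
monotone sequence $g_s+s$ therefore tends to $j$. So this germ is almost surely
finite, with shift $j$.

In the next two sections we prove that every invariant germ is a mixture of
these two families.

\section{Derivation of finiteness from the duality}
\label{secfinite}

We fix an invariant random germ, and show that it is finite whenever it is not
degenerate.

\subsection{The response to a redundant clause}

Let $\cF_s$ be the $\sigma$-field of the events which are invariant under all
finite permutations of $(s,\infty)$. Then $\cF_s\subseteq\cF_{s+1}$, and
$\xi_{s+1}$ is $\cF_{s+1}$-measurable. Put $\cF_{-\infty}=\bigcap_s\cF_s$.

The indicators $\one[z_i^s=0]$, for $i>s$, are exchangeable. Their averages
converge almost surely to an $\cF_s$-measurable limit $a_s$, and
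$a_s\le a_{s+1}$. For $t\ge s$, the probability $\Pb(z_i^s=0\mid\cF_t)$ is the
same for all $i>t$. Averaging over $i$ gives
\begin{equation}
\label{condprob}
\Pb(z_i^s=0\mid\cF_t)=a_s\qquad(s\le t<i).
\end{equation}
In particular $\E[\xi_{s+1}\mid\cF_s]=a_s$.

Let $s\le t$, and exchange the indices $s+1$ and $t+1$. This preserves the law,
the events of $\cF_s$ and the variable $a_{t+1}$. It turns $\xi_{s+1}$ into
$\one[z^s_{t+1}=0]$. When $z^s_{t+1}=0$ we have $Q_{t+1}=Q_t$, and so
$a_{t+1}=a_t$. Together with (\ref{condprob}) this gives
\begin{equation}
\label{swap}
\E[a_{t+1}\xi_{s+1}\mid\cF_s]
=\E\big[a_t\,\one[z^s_{t+1}=0]\,\big|\,\cF_s\big]
=a_s\,\E[a_t\mid\cF_s].
\end{equation}
In words, a redundant clause delays the whole future by one step.

Now fix $t$, and put $\alpha_s=\E[a_{t+1}\mid\cF_s]$ and
$\delta_s=\E[a_{t+1}-a_t\mid\cF_s]$. Equation (\ref{swap}) becomes
\[
\E[(\alpha_{s+1}-\alpha_s)\,\xi_{s+1}\mid\cF_s]=-a_s\delta_s .
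\]
By the Cauchy--Schwarz inequality,
$a_s\delta_s^2\le\E[(\alpha_{s+1}-\alpha_s)^2\mid\cF_s]$. Since $\alpha_s$ is a
martingale with values in $[0,1]$, summing over $s$ gives
\begin{equation}
\label{budget}
\E\sum_{s\le t}a_s\,\delta_s^2\le1 .
\end{equation}

\subsection{The dichotomy}

Consider the event $A=\{\sum_{s\le0}a_s=\infty\}$, which belongs to
$\cF_{-\infty}$. As $s\to-\infty$, the variable $\delta_s$ converges almost
surely to $\E[a_{t+1}-a_t\mid\cF_{-\infty}]$. By (\ref{budget}) this limit
vanishes on $A$. Since $a_{t+1}\ge a_t$, the sequence $(a_t)$ is almost surely
constant on $A$. By (\ref{condprob}), for $s<i$,
\[
\Pb(A,\ \xi_i=1,\ z_i^s\ne0)=\E[\one_A\,(a_{i-1}-a_s)]=0 .
\]
So, on $A$, each $H_{s,t}$ contains all the $e_i$ with $i\in(s,t]$ and
$\xi_i=1$. By counting dimensions it is spanned by them, and the germ is
degenerate.

For the complement of $A$, put $S_s=\sum_{u\le s}a_u$. This variable is
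$\cF_s$-measurable, so
\[
\E\sum_s\xi_{s+1}\one[S_s\le1]=\E\sum_s a_s\one[S_s\le1]\le1 .
\]
Outside $A$ we have $S_s\le1$ for all sufficiently negative $s$. Hence
$h_0<\infty$ almost surely outside $A$.

We have shown that $h_0<\infty$ almost surely on the event that the germ is not
degenerate. The same statement for the dual germ gives $g_0<\infty$ on the same
event, by (\ref{dual}). This proves

\begin{lemma}
\label{lemfinite}
An invariant random germ is almost surely degenerate or finite.
\end{lemma}

\section{Derivation of the uniform law from the Gauss algorithm}
\label{secuniform}

Until section \ref{secclass} we fix an invariant random germ which is almost
surely finite. We follow one extra clause through the elimination
(\ref{gauss}), and study how the probability of its class grows.

\subsection{Step zero: a test clause}

Identify $Q_s$ with $\F^{g_s}$ through a uniformly random isomorphism. The
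sequence $(z^s_i)_{i>s}$ becomes exchangeable, with values in the countable set
$\bigsqcup_g\F^g$. By de Finetti's theorem it has an empirical distribution
$\mu_s$, and given $\mu_s$ its terms are independent with law $\mu_s$.

As a measure on $Q_s$, $\mu_s$ is a function of the germ, and $\mu_{s+1}$ is its
image under (\ref{gauss}). It is invariant under every scalar $\lambda\ne0$,
since gauge invariance gives
\[
\E\sum_{y\in Q_s}\big(\mu_s(y)-\mu_s(\lambda y)\big)^2
=2\Pb(z^s_{s+1}=z^s_{s+2})-2\Pb(z^s_{s+1}=\lambda z^s_{s+2})=0 .
\]
Our aim is to prove that $\mu_s$ is uniform.

Given the germ, the $(Q_s,\mu_s)$ form a projective system of finite probability
spaces. So we can draw a \emph{test clause} $(Y_s)_{s\in\Z}$ such that,
conditionally on the germ, $Y_s\in Q_s$ has law $\mu_s$ and $Y_{s+1}$ is the
image of $Y_s$. Given $\mu_s$, the vectors $Y_s,z^s_{s+1},z^s_{s+2},\dots$ are
then independent with law $\mu_s$.

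Let $\cG_s$ be the $\sigma$-field generated by the isomorphism classes of
\[
(Q_u,\ \mu_u,\ Y_u,\ z^u_{u+1},\dots,z^u_s),\qquad u\le s .
\]
These $\sigma$-fields increase with $s$, and we put
$\cG_{-\infty}=\bigcap_s\cG_s$. They have the following Markov property. The
conditional expectation, given $\cG_s$, of a bounded function of the isomorphism
class of $(Q_s,\mu_s,Y_s,z^s_{s+1},\dots,z^s_t)$ is obtained by integrating the
$z^s_i$ independently against $\mu_s$. Indeed, this is true if we condition on
the class for a single $u$, by the independence at level $u$. The class for
$u-1$ determines the class for $u$, so we may let $u\to-\infty$.

The step from $s$ to $s+1$ merges the points of $Y_s+\F z^s_{s+1}$. We call
\emph{partners} of the test clause those which are at least as heavy as $Y_s$,
and we count them in the remote past:
\[
\Pi_s=\{y\in Y_s+\F z^s_{s+1}:\ \mu_s(y)\ge\mu_s(Y_s)\},\qquad
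b=\limsup_{s\to-\infty}|\Pi_s| .
\]
Since $Y_s\in\Pi_s$, we have $b\in\{1,\dots,q\}$. As $|\Pi_s|$ is
$\cG_{s+1}$-measurable, $b$ is $\cG_{-\infty}$-measurable.

\subsection{An upper bound on the weight of the test clause}
\label{secupper}

Fix $\beta\in\{1,\dots,q\}$ and $K\ge1$, and let $f(x)=\min(x,K)$. For a
probability measure $\mu$ on a finite $\F$-vector space, and a point $y$ of this
space, define
\[
G_k(\mu,y)=\E\, f\big(\beta^{\codim V}\mu(y+V)\big),
\]
where $V$ is the span of $k$ independent samples from $\mu$. Put
$D_t=\beta^{g_t}\mu_t(Y_t)$. The Markov property and backward martingale
convergence give, almost surely,
\begin{equation}
\label{mart}
G_{t-s}(\mu_s,Y_s)=\E[f(D_t)\mid\cG_s]\ \xrightarrow[s\to-\infty]{}\
\Gamma_t:=\E[f(D_t)\mid\cG_{-\infty}] .
\end{equation}

We first show that the partners have the same limit. Fix $t$. For $s<t$ and
$y\in Q_s$, with image $\bar y\in Q_{s+1}$, put
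\[
d_s(y)=G_{t-s-1}(\mu_{s+1},\bar y)-G_{t-s}(\mu_s,y).
\]
The $d_s(Y_s)$ are the increments of the martingale (\ref{mart}), so
$\sum_{s<t}\E\,d_s(Y_s)^2\le K^2$. Given $\mu_s$ and $z^s_{s+1}$, a point $y$
belongs to $\Pi_s$ only if $Y_s$ is one of at most $q$ points, each of weight at
most $\mu_s(y)$. This has probability at most $q\,\mu_s(y)$. Hence
\[
\sum_{s<t}\E\sum_{y\in\Pi_s}d_s(y)^2\le q\sum_{s<t}\E\,d_s(Y_s)^2\le qK^2 ,
\]
and $\max_{y\in\Pi_s}|d_s(y)|\to0$ almost surely as $s\to-\infty$. Every partner
has $\bar y=Y_{s+1}$. By (\ref{mart}) we conclude that, almost surely,
\begin{equation}
\label{partners}
\max_{y\in\Pi_s}\big|G_{t-s}(\mu_s,y)-\Gamma_t\big|\xrightarrow[s\to-\infty]{}0 .
\end{equation}

Next we compare a merged class with its parts. Let $y_1,\dots,y_\beta$ be
distinct points of $y+\F z$. For every subspace $V$,
\[
\beta^{\codim(V+\F z)}\,\mu(y+V+\F z)\ \ge\
\frac1\beta\sum_{i=1}^\beta\beta^{\codim V}\mu(y_i+V).
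\]
Indeed, if $z\in V$ the two sides are equal. If $z\notin V$, the codimension
drops by one, and the cosets $y_i+V$ are disjoint subsets of $y+V+\F z$. We
apply $f$, which is concave and non-decreasing, and average over $V$. With bars
denoting images modulo $\F z$, we get
\begin{equation}
\label{merge}
G_k(\bar\mu,\bar y)\ \ge\ \frac1\beta\sum_{i=1}^\beta G_k(\mu,y_i).
\end{equation}

On the event $\{b\ge\beta\}$ there are arbitrarily negative $s$ with
$|\Pi_s|\ge\beta$. For these $s$, equation (\ref{merge}) with $k=t-s$ gives
\[
G_{(t+1)-(s+1)}(\mu_{s+1},Y_{s+1})\ \ge\ \min_{y\in\Pi_s}G_{t-s}(\mu_s,y).
\]
The left side tends to $\Gamma_{t+1}$ by (\ref{mart}), and the right side tends
to $\Gamma_t$ by (\ref{partners}). So $\Gamma_t$ is non-decreasing in $t$ on
$\{b\ge\beta\}$.

Since the germ is finite, $D_t=1$ for all large $t$. By dominated convergence,
$\Gamma_t\to1$ as $t\to+\infty$. Therefore $\Gamma_t\le1$ on $\{b\ge\beta\}$,
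for every $t$. We integrate over the event $\{b=\beta\}\in\cG_{-\infty}$, let
$K\to\infty$, and sum over $\beta$. The result is

\begin{lemma}
\label{lemupper}
For every $t\in\Z$ we have $\E\big[b^{g_t}\mu_t(Y_t)\big]\le1$.
\end{lemma}

If we knew that $b=q$, this bound would force $\mu_t$ to be uniform. We prove
that $b=q$ in two steps.

\subsection{A matching lower bound}

Fix $\beta$ and $t$, and condition on the germ. As $s$ decreases, $Y_s$ is a
Markov chain: given $Y_{s+1}$, it takes each value $y$ above $Y_{s+1}$ with
probability $\mu_s(y)/\mu_{s+1}(Y_{s+1})$.

At most $\beta^{g_s-g_{s+1}}$ of these values lead to $|\Pi_s|\le\beta$. Indeed,
if $g_s=g_{s+1}$ there is only one value. Otherwise, the lightest of the values
in question has all of them as partners, so there are at most $\beta$. It
follows that
\[
W_s=\frac{1}{\beta^{g_s}\mu_s(Y_s)}\prod_{u=s}^{t-1}\one\big[|\Pi_u|\le\beta\big],
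\qquad s=t,\,t-1,\,t-2,\dots,
\]
is a non-negative supermartingale. So it has almost surely a finite limit.

On the event $\{b=\beta\}$ there is a $t$ for which the product equals one for
all $s$. Thus $b^{g_s}\mu_s(Y_s)$ has almost surely a limit in $(0,\infty]$ as
$s\to-\infty$. By Lemma \ref{lemupper} and Fatou's lemma this limit is finite.

In particular, $\mu_s(Y_s)$ has a positive limit on $\{b=1\}$. On the other
hand, since $h_0<\infty$,
\[
\E\,\mu_s(Y_s)=\Pb(z^s_{s+1}=z^s_{s+2})\le\Pb(\xi_{s+2}=1)
\xrightarrow[s\to-\infty]{}0 .
\]
So $\Pb(b=1)=0$. Finally, $g_s-g_{s+k}=k$ for fixed $k$ and sufficiently
negative $s$. We have obtained

\begin{lemma}
\label{lemratio}
Almost surely $b\ge2$ and, for each $k\ge1$,
\[
\lim_{s\to-\infty}\frac{\mu_{s+k}(Y_{s+k})}{\mu_s(Y_s)}=b^k .
\]
\end{lemma}

For $q=2$ this already gives $b=q$.

\subsection{The role of primality}

For general $q$ we show that Lemma \ref{lemratio} produces a projective plane of
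order $b$ inside the projective plane over $\F$.

The vectors $Y_s,z^s_{s+1},z^s_{s+2}$ are linearly independent with probability
$\Pb(\xi_{s+1}=\xi_{s+2}=\xi_{s+3}=0)$, which tends to one as $s\to-\infty$.
Condition on this event, on $\mu_s$, and on the span of the three vectors. Let
$m$ be the probability measure proportional to $\mu_s$ on the projective plane
of this span. The three vectors define a \emph{triangle} $(x_1,x_2,x_3)$, that
is, an ordered triple of non-collinear points. Each triangle occurs with
probability proportional to $m(x_1)m(x_2)m(x_3)$.

Write $xx'$ for the line through two points $x\ne x'$. Since $\mu_s$ is
invariant under scalars, the ratios of Lemma \ref{lemratio} for $k=1,2$ are
\begin{equation}
\label{rho}
\rho_1=\frac{m(x_1x_2)-m(x_2)}{m(x_1)},\qquad
\rho_2=\frac{1-m(x_2x_3)}{m(x_1)} .
\end{equation}
The distance from $(\rho_1,\rho_2)$ to the finite set
$\Sigma=\{(\beta,\beta^2):\beta=2,\dots,q\}$ tends to zero in probability.

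Suppose that $\Pb(b<q)>0$. Then there is an $\varepsilon>0$ such that the event
$\rho_1<q-\frac12$ has probability at least $2\varepsilon$ for all sufficiently
negative $s$. With probability at least $\varepsilon$, its conditional
probability given $m$ is at least $\varepsilon$. By Markov's inequality we can
therefore select values $m_1,m_2,\dots$ of the random measure $m$, whose random
triangles satisfy:
\begin{itemize}
\item[(a)] the distance from $(\rho_1,\rho_2)$ to $\Sigma$ tends to zero in
probability as $k\to\infty$;
\item[(b)] $\rho_1<q-\frac12$ with probability at least $\varepsilon$, for
every $k$.
\end{itemize}
We regard the $m_k$ as measures on one fixed plane. Passing to a subsequence, we
assume that they converge. From now on $m$ denotes the limit, and $\cS$ its
support. We will show that $m$ is uniform on the whole plane. Then $\rho_1\to q$
for every triangle, which contradicts (b).

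\emph{The support contains a triangle.} For $m_k$, let $x$ and $x'$ be the
heaviest and second heaviest points, and let $x''$ be the heaviest point off
$xx'$. Every triangle has a vertex off $xx'$, so $(x,x'',x')$ is a most likely
triangle. Its probability is at least $(q^2+q+1)^{-3}$. By (a) it has
$\rho_1\ge2-o(1)$. This means that the $q-1$ points of $xx''$ other than $x$ and
$x''$ have total weight at least $(1-o(1))\,m_k(x)$. They lie off $xx'$, so
$(q-1)\,m_k(x'')\ge(1-o(1))\,m_k(x)$. Hence the weights of $x$, $x'$ and $x''$
stay bounded away from zero, as required.

\emph{The measure $m$ is uniform on its support.} Each triangle of $\cS$ has
probability bounded away from zero as $k\to\infty$. By (a), its ratios
(\ref{rho}), computed with $m$, lie exactly in $\Sigma$. Any two points of $\cS$
belong to such a triangle.

Since $\rho_1=\sqrt{\rho_2}$, the value of $\rho_1$ does not change when $x_2$
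and $x_3$ are exchanged. So $\rho_1$, as a function of $(x_1,x_2)$, takes the
same value at any two choices of $x_2$ which are not collinear with $x_1$. Two
collinear choices can be compared through a point of $\cS$ off their line. Thus
$\rho_1$ is a function $\beta(x_1)\ge2$ of $x_1$ alone, and for distinct
$x,x'\in\cS$
\[
m(xx')=m(x)+m(x')+(\beta(x)-1)\,m(x).
\]
By symmetry, the last term is a positive constant independent of $x$. So the
line $xx'$ contains a third point $x''$ of $\cS$. Comparing the formulas for
$m(xx'')$ and $m(x'x'')$ gives $m(x)=m(x')$. Hence $m$ is uniform on $\cS$, and
$\beta$ is constant.

\emph{The support is a subplane.} Call a line \emph{full} if it contains two
points of $\cS$. By (\ref{rho}), each full line contains exactly $\beta+1$
points of $\cS$, and $|\cS|=\beta^2+\beta+1$. So each point $x\in\cS$ lies on
exactly $\beta+1$ full lines. If a full line avoids $x$, the lines joining $x$
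to its points in $\cS$ account for all of these. It follows that two distinct
full lines always meet in a point of $\cS$.

\emph{The support is the whole plane.} Take a triangle of $\cS$, and a third
point of $\cS$ on two of its sides. In suitable coordinates, $\cS$ then contains
\[
[1{:}0{:}0],\quad[0{:}1{:}0],\quad[0{:}0{:}1],\quad[1{:}1{:}0],\quad[1{:}0{:}1].
\]
The line through the last two points meets the third side in $[0{:}1{:}{-1}]$,
which is therefore in $\cS$. Suppose that $[1{:}\lambda{:}0]\in\cS$. The line
joining it to $[0{:}0{:}1]$ meets the line through $[1{:}0{:}1]$ and
$[0{:}1{:}0]$ in the point $[1{:}\lambda{:}1]$. The line joining this point to
$[0{:}1{:}{-1}]$ meets the line through $[1{:}0{:}0]$ and $[0{:}1{:}0]$ in
$[1{:}\lambda+1{:}0]$. So $[1{:}\lambda+1{:}0]\in\cS$. As $q$ is prime, we reach
every $\lambda\in\F$. Thus a full line has $q+1$ points in $\cS$, so $\beta=q$
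and $\cS$ is the whole plane.

This is the contradiction we were looking for, and it proves

\begin{lemma}
\label{lemprime}
Almost surely $b=q$.
\end{lemma}

\subsection{Derivation of the probability distribution}
\label{secclass}

By Lemmas \ref{lemupper} and \ref{lemprime},
\[
\E\Big[\,|Q_t|\sum_{y\in Q_t}\mu_t(y)^2\Big]\le1 .
\]
By the Cauchy--Schwarz inequality the quantity in brackets is at least one, with
equality only for the uniform measure. So every $\mu_t$ is almost surely
uniform.

Now fix $s<t$, and let $u<\min(s,0)$. Given $g_u=j-u$, the vectors $z^u_i$ are
independent and uniform in a space of dimension $N=j-u$. So $H_{s,t}$ has the
same conditional law as in the uniform model with $N$ variables and centre
$-u=N-j$. As $u\to-\infty$, this law tends to the one given by $\mathbf U_j$.
Meanwhile $g_u+u$ is eventually equal to the shift $X$. Hence our finite germ
has law $\sum_j\Pb(X=j)\,\mathbf U_j$.

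Consider finally an arbitrary invariant germ. It remains invariant if we
condition it to be degenerate, or to be non-degenerate. The first case was
settled in section \ref{secfamilies}. In the second case the germ is almost
surely finite, by Lemma \ref{lemfinite}. We arrive at

\begin{theor}
\label{thclass}
Let $q$ be prime. The law of every invariant random germ, and in particular of
every limit of ensembles satisfying (\ref{window}), has the form
\begin{equation}
\label{mixture}
\int_{[0,1]}\mathbf B_a\,\sigma(da)+\sum_{j\in\Z}\pi_j\,\mathbf U_j ,
\end{equation}
where $\sigma$ is a non-negative measure, $\pi_j\ge0$, and
$\sigma([0,1])+\sum_j\pi_j=1$.
\end{theor}

\section{Finite-size scaling functions of the SAT/UNSAT order parameter}
\label{secscaling}

\subsection{The possible scaling functions}

Take a sequence of ensembles satisfying (\ref{window}), and let $T_n$ be the
value of $T$ in the $n$-th one. Suppose first that $T_n-M_n$ is \emph{tight}, in
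the sense that $\lim_k\limsup_n\Pb(|T_n-M_n|>k)=0$. Pass to a subsequence which
converges to a law (\ref{mixture}).

The position $T_n-M_n$ is that of the last non-redundant clause. So for each
$\varepsilon>0$ there is a $k$ with the following property: for every $k'>k$,
with probability at least $1-\varepsilon$, the limit sequence $(\xi_t)$ has a
zero in $[-k,k]$ and none in $(k,k']$. Thus $(\xi_t)$ has almost surely a last
zero. Under $\mathbf B_a$ this event has probability zero, so $\sigma=0$.

Moreover, $g(M_n+\Delta)=\sum_{i\in(\Delta,k]}(1-\xi_i)$ whenever $k>\Delta$ and
$T_n\le M_n+k$. So $g(M_n+\Delta)$ converges in law to $g_\Delta$. Along the
subsequence we therefore have
\begin{equation}
\label{limitlaw}
\Pb\big(g(M_n+\Delta)=g\big)\longrightarrow\sum_j\pi_j\,p_{\Delta-j}(g),
\qquad \sum_j\pi_j=1 .
\end{equation}
For $g=0$ this says that $\Pb(T_n\le M_n+\Delta)\to\sum_j\pi_j\phi(\Delta-j)$.

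Now drop the tightness, and assume only that
$\psi(\Delta)=\lim_n\Pb(T_n\le M_n+\Delta)$ exists for every $\Delta$ and is not
constant. Let $k_n\to\infty$ so slowly that $k_n\le\min(M_n,L_n-M_n)$ and
$\Pb(T_n\le M_n\pm k_n)\to\psi(\pm\infty)$. Condition on the event
\[
M_n-k_n<T_n\le M_n+k_n .
\]
This event is preserved by the gauge transformations of the clauses in
$(M_n-k_n,M_n+k_n]$. So the limits of the conditioned lists are still invariant
germs, which is all that we used above. After the conditioning, $T_n-M_n$ is
tight, with limit distribution function
$(\psi-\psi(-\infty))/(\psi(+\infty)-\psi(-\infty))$. This function is therefore
a mixture of translates of $\phi$.

Conversely, let $c\ge0$ and $\pi_j\ge0$, with $c+\sum_j\pi_j\le1$. Take $M_n=n$
and $L_n=2n$, and use the uniform model with a random number of variables:
$N=1$ with probability $c$, $N=\max(n+j,1)$ with probability $\pi_j$, and $N=3n$
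otherwise. By (\ref{phi}) its scaling function is
$c+\sum_j\pi_j\phi(\Delta-j)$. We have proved

\begin{theor}
\label{thscaling}
Let $q$ be prime. A function $\psi$ on $\Z$ is the pointwise limit of
$\Pb(T_n\le M_n+\Delta)$, for some sequence of ensembles satisfying
(\ref{window}), if and only if
\[
\psi(\Delta)=c+\sum_{j\in\Z}\pi_j\,\phi(\Delta-j),
\qquad c\ge0,\quad\pi_j\ge0,\quad c+\sum_j\pi_j\le1 .
\]
\end{theor}

\subsection{The width of the transition}

For $\Delta\ge0$ the increments of $\phi$ are
$\phi(\Delta)-\phi(\Delta-1)=q^{-\Delta}\phi(\Delta)$. They are non-increasing,
because the ratio of two successive ones is $q^{-1}/(1-q^{-\Delta-1})\le1$. So
the increase of $\phi$ over $r$ consecutive steps is at most $\phi(r-1)$. The
same bound holds for every function $\psi$ in Theorem \ref{thscaling}. Every
sequence of ensembles has a subsequence along which $\psi$ exists, so we obtain

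\begin{corol}
\label{corbound}
Let $q$ be prime, $r\ge1$ and $\varepsilon>0$. There is a $k_0$ such that, for
every ensemble and every $M$ with $k_0\le M\le L-k_0$,
\[
\Pb(M<T\le M+r)\ \le\ \prod_{k\ge r}(1-q^{-k})+\varepsilon .
\]
The uniform model with $M=N-1$ attains the product as $N\to\infty$.
\end{corol}

For Boolean variables the products for $r=1,2,3$ are about $0.289$, $0.578$ and
$0.770$.

\subsection{A criterion for the absence of a shift}

Suppose that the number of variables satisfies $\Pb(N=M_n)\to1$, and that
\begin{equation}
\label{crit}
\lim_{k\to\infty}\limsup_{n\to\infty}\,
\Big[\Pb\big(h(M_n-k)>0\big)+\Pb\big(g(M_n+k)>0\big)\Big]=0 .
\end{equation}
Since $T_n\ge N$, the sequence $T_n-M_n$ is tight. So (\ref{limitlaw}) holds
along every convergent subsequence. When $N=M_n$, the condition $h(M_n-k)=0$ is
the same as $g(M_n-k)=k$. By (\ref{crit}), the sum $\sum_j\pi_j\,p_{-k-j}(k)$
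therefore tends to one as $k\to\infty$. On the other hand $p_{-k-j}$
concentrates on the value $k+j$, so this sum tends to $\pi_0$. Thus $\pi_0=1$
for every convergent subsequence.

Conversely, convergence of $g(M_n+\Delta)$ to $p_\Delta$ for all $\Delta$
implies (\ref{crit}), because $p_{-k}(k)=p_k(0)\to1$. This gives

\begin{theor}
\label{thcrit}
Let $q$ be prime, and take a sequence of ensembles satisfying (\ref{window}),
with $\Pb(N=M_n)\to1$. Then $g(M_n+\Delta)$ converges in law to $p_\Delta$ for
every $\Delta\in\Z$ if and only if (\ref{crit}) holds.
\end{theor}

\section{Two models with the same solution}
\label{secappl}

\subsection{Clauses with correlated entries}

Let the clauses be independent, with a common law on $\F^N$. Suppose that this
law gives mass at most $\theta_i$ to every subspace of codimension $i\ge1$,
where the numbers $\theta_i<1$ do not depend on $N$ and have a finite sum.

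By looking at the first redundant clause we get
$\Pb(h(N-k)>0)\le\sum_{i>k}\theta_i$. The mean number of redundant clauses drawn
while the span has codimension $i$ is at most $\theta_i/(1-\theta_i)$. So
$\E(T-N)$ is bounded, and Markov's inequality gives $\Pb(g(N+k)>0)=O(1/k)$. Thus
(\ref{crit}) holds, with centre $N$ and $L=2N$.

An example is a \emph{Santha--Vazirani source} \cite{sv}. This is a random
vector in which each entry, given the previous ones, takes no value with
probability larger than $1-\varepsilon$. In a subspace of codimension $i$, the
echelon form of the equations exhibits $i$ coordinates which are determined by
earlier ones. So we can take $\theta_i=(1-\varepsilon)^i$, as in Odlyzko's lemma
\cite{odlyzko}. Theorem \ref{thcrit} gives

\begin{corol}
Let $q$ be prime, and fix numbers $\theta_i<1$ with $\sum_i\theta_i<\infty$.
Consider $(N+\Delta)\times N$ matrices with independent, identically distributed
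rows, each of which lies in any given subspace of codimension $i\ge1$ with
probability at most $\theta_i$. As $N\to\infty$, the dimension of the kernel
converges in law to $p_\Delta$. In particular this holds if the common law of
the rows is a Santha--Vazirani source with fixed $\varepsilon>0$.
\end{corol}

\subsection{Line bundles on algebraic curves}

Let $C$ be a smooth, projective, geometrically connected curve over $\F$, of
genus $\kappa$, with $L$ rational points. Write $\ell(\cL)$ for the dimension of
the space of sections of a line bundle $\cL$. A \emph{random} line bundle of
degree $d$ is a uniform element of the finite set $\mathrm{Pic}^d(C)$.

By Lemma \ref{lemcurve} in the appendix, a random line bundle of degree
$\kappa-1-k$ has $\ell=0$, except with probability at most
$\varepsilon_k=q^{-k/2}/(\sqrt q-1)^2$. By the Riemann--Roch theorem, a random
line bundle of degree $\kappa-1+k$ then has $\ell=k$, except with probability at
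most $\varepsilon_k$.

Put $M=\lfloor L/2\rfloor$, and let $\cL$ be a random line bundle of degree
$\kappa-1+M$. Choose a basis of its sections, and a basis of its fibre at each
rational point. Then list these points in an independent uniform order
$P_1,\dots,P_L$. The evaluations at $P_1,\dots,P_L$ form an ensemble of clauses
in $N=\ell(\cL)$ variables, and
\[
g(M+\Delta)=\ell\big(\cL(-P_1-\dots-P_{M+\Delta})\big).
\]
The bundle on the right is a random line bundle of degree $\kappa-1-\Delta$.
Since $h(M-k)=g(M-k)-k+M-N$, we get
\[
\Pb(N\ne M)\le\varepsilon_M,\qquad
\Pb\big(g(M+k)>0\big)\le\varepsilon_k,\qquad
\Pb\big(h(M-k)>0\big)\le\varepsilon_k+\varepsilon_M .
\]
If $L\to\infty$, all the hypotheses of Theorem \ref{thcrit} hold, and we obtain

\begin{corol}
\label{corcurve}
Let $q$ be prime. Let $C_n$ be smooth, projective, geometrically connected
curves over $GF(q)$, of genera $\kappa_n$, whose numbers of rational points tend
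to infinity. For each $\Delta\in\Z$ and $g\ge0$, the proportion of line bundles
of degree $\kappa_n-1-\Delta$ on $C_n$ with $\ell(\cL)=g$ tends to
$p_\Delta(g)$. In particular, the proportion of
$\mathrm{Pic}^{\kappa_n-1}(C_n)$ which lies on the theta divisor tends to
$1-\prod_{k\ge1}(1-q^{-k})$.
\end{corol}

It would not be enough to assume that the genus diverges. For hyperelliptic
curves, which have at most $2q+2$ rational points, Shende and Tsimerman
\cite{st} found a different limit: for $q>4$ and $c\ge1$, in degree $\kappa-1$,
the proportion of bundles with $\ell\ge c$ tends to $q^{1-2c}$.

\section{Conclusions}
\label{secconcl}

Among exchangeable lists of homogeneous linear clauses over a prime field,
observed far from their ends, the model of \cite{cs} has the sharpest possible
transition. Every other transition of bounded width is obtained from it by an
independent random translation. The reason is that the Gauss algorithm, by the
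time it reaches such a window, has made the remaining clauses uniform, whatever
their original structure was.

Three hypotheses were used, and each of them is needed.
\begin{enumerate}
\item Without exchangeability one can place redundant clauses at will, and make
$T$ deterministic.
\item Without (\ref{window}) the bound of Corollary \ref{corbound} fails. A basis
of $\F^N$ in random order has $T=L$, and copies of one non-zero clause in one
variable have $T=1$.
\item Without primality, Theorems \ref{thclass} and \ref{thcrit} fail. A uniform
binary matrix, regarded as a matrix over $GF(4)$, satisfies (\ref{crit}) and has
the rank distribution of $q=2$.
\end{enumerate}

Our proof goes through a compactness argument and gives no explicit value for
$k_0$ in Corollary \ref{corbound}. We have not classified the invariant germs
over non-prime fields, nor determined which shifts occur when the clauses are
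independent. The shape of a window of diverging width, such as that of
hyper-SAT, is outside the scope of these theorems.

\appendix

\section{A result from the theory of curves}

We recall an estimate of Niederreiter and Xing \cite{nx}, with its short proof.
The facts on zeta functions can be found in \cite{stichtenoth}.

Let $C$ be as in section \ref{secappl}, with $\kappa\ge1$. Let $A_d$ be the
number of its effective divisors of degree $d$, and let $\eta$ be the common
cardinality of the sets $\mathrm{Pic}^d(C)$. Then
\[
\sum_{d\ge0}A_du^d=\frac{\Lambda(u)}{(1-u)(1-qu)},
\]
where $\Lambda$ is a real polynomial with $\Lambda(0)=1$. By Weil's theorem its
zeros have modulus $q^{-1/2}$, so $\Lambda(q^{-1/2})\ge0$. The Riemann--Roch
theorem gives
\[
A_d=q^{d+1-\kappa}A_{2\kappa-2-d}+\eta\,\frac{q^{d+1-\kappa}-1}{q-1}.
\]
Substituting this in the terms with $d\ge\kappa-1$, we find
\[
\sum_{d=0}^{\kappa-2}A_du^d+\sum_{d=0}^{\kappa-1}q^{\kappa-1-d}A_d\,u^{2\kappa-2-d}
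=\frac{\Lambda(u)-\eta\,u^\kappa}{(1-u)(1-qu)} .
\]
At $u=q^{-1/2}$ the denominator equals $-(\sqrt q-1)^2/\sqrt q$, and all the
terms on the left are non-negative. Hence, for $d\le\kappa-1$,
\[
A_d\,q^{-d/2}\le\frac{\eta\,q^{-(\kappa-1)/2}}{(\sqrt q-1)^2}.
\]
At most $A_d$ line bundles of degree $d$ have a non-zero section, and none do if
$d<0$. This gives

\begin{lemma}
\label{lemcurve}
For $k\ge0$, the proportion of line bundles of degree $\kappa-1-k$ on $C$ which
have a non-zero section is at most $q^{-k/2}/(\sqrt q-1)^2$.
\end{lemma}

\end{document}
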